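# RESOLVING MISSPECIFIED MDPS UNDER MERELY CONVEX LEARNING: SHARP ERROR BOUNDS FOR STOCHASTIC GRADIENT SCHEMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a finite discounted Markov decision process (MDP) whose costs and transition matrix are Lipschitz in an unknown parameter. The parameter solves a convex learning problem on a compact set, all of whose solutions give the same value function. This problem is accessed through stochastic subgradients with bounded second moment, and need not be smooth or strongly convex. Let $\omega(\varepsilon)$ be the largest change in the value function caused by adding a linear term of slope at most $\varepsilon$ to the learning objective. We prove three results: (1) For any fixed $p>0$ and confidence level, misspecified value iteration with periodically halved steplengths has error at most $\omega(\mathcal O(\log K/\sqrt K))+\mathcal O(K^{-p})$ after $K$ iterations, in every dimension; (2) No scheme can replace $\log K$ by $o(\log K)$ on all such problems, as shown by a family of dimension $\mathcal O(\log^2K)$ with query-dependent noise; and (3) For $L$-smooth convex problems of unrestricted dimension, with initial distance $R$ and a gradient oracle of variance at most $\sigma^2$, the noise term in the complexity of reaching gradient norm $\varepsilon$ is $\Theta(\sigma^2\varepsilon^{-2}\log^2(LR/\varepsilon))$ for large $LR/\varepsilon$. Earlier bounds had the first and third powers of the logarithm.

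## 1 INTRODUCTION

A Markov decision process describes a system that moves among states $s\in\mathscr S$ under actions $a\in\mathscr A$ and incurs a cost at every step (Puterman 1994). We take both sets to be finite and discount costs by $\gamma\in[0,1)$. Suppose the costs and transition probabilities depend on a parameter $\theta\in\Theta\subseteq\mathbb R^d$. The optimal value function $v_\theta$ is then the fixed point of the $\gamma$-contraction

$$\mathscr M_\theta v(s)\triangleq\min_{a\in\mathscr A}\Big\{C(s,a;\theta)+\gamma\sum_{s'\in\mathscr S}\mathbb P(s'\mid s,a;\theta)v(s')\Big\}.$$

The target is $v^*\triangleq v_{\theta^*}$, where $\theta^*$ is known only as a solution of a learning problem

$$\theta^*\in\operatorname*{argmin}_{\theta\in\Theta}f(\theta).\tag{$\mathscr L$}$$

Value iteration with converging parameters goes back to Federgruen and Schweitzer (1981). Jiang and Shanbhag (2015) coupled it with stochastic approximation, taking one gradient step for $(\mathscr L)$ per Bellman update. There, $\theta$ consists of the transition matrix and a cost parameter. They obtained the rate $\mathcal O(K^{-1/2+\alpha})$ when $f$ is strongly convex with a known constant, and noted that their analysis does not extend to merely convex $f$. Three difficulties arise in that case:

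(i) *No control of the iterates:* A small value of $f(\theta)-f(\theta^*)$ gives no uniform bound on the distance from $\theta$ to a solution.

(ii) *Dependence on direction:* The MDP may be insensitive to the directions in which $f$ is flat. Even a sharp bound on that distance may therefore overstate the error in $v_\theta$.

(iii) *Unknown curvature:* The steplengths cannot be tuned to the shape of $f$.

**A benchmark for merely convex learning:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm, and make the following assumptions.

(A1) $\Theta$ is compact and convex with diameter at most $D$, and $f$ is convex. A call to the oracle at $\theta$ returns a fresh random vector $g$ whose mean is a subgradient of $f$ at $\theta$, with $\mathbb E|g|^2\le G^2$.

(A2) The costs are bounded in absolute value by $(1-\gamma)V$ and are $L_C$-Lipschitz in $\theta$. Each transition row is $L_P$-Lipschitz in $\theta$ as a map into $\ell_1$.

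(A3) All solutions of $(\mathscr L)$ give the same value function.

Without (A3), the learning problem does not determine $v^*$. With $L_M\triangleq L_C+\gamma L_PV$, assumption (A2) gives

$$\|\mathscr M_\theta v-\mathscr M_{\theta'}v\|\le L_M|\theta-\theta'|\ \text{ for }\|v\|\le V,\qquad \|v_\theta-v_{\theta'}\|\le\frac{L_M}{1-\gamma}|\theta-\theta'|.\tag{1}$$

Define the stationarity residual and the modulus of the problem by

$$\operatorname{res}(\theta)\triangleq\min\{|q|:\theta\text{ minimizes }f-\langle q,\cdot\rangle\text{ on }\Theta\},\qquad \omega(\varepsilon)\triangleq\max\{\|v_\theta-v^*\|:\operatorname{res}(\theta)\le\varepsilon\}.$$

This is the modulus of Zhu, Chatterjee, Duchi, and Lafferty (2016), measured through the value function. They showed that it governs local minimax lower bounds at $\varepsilon\asymp K^{-1/2}$ and attained it in dimension one up to logarithms. They asked about higher dimensions and about removing the logarithms. Instance-optimal methods are available under smoothness and curvature assumptions (Duchi and Ruan 2021, Jiang and Pananjady 2026), and restart schemes adapt to uniform convexity (Juditsky and Nesterov 2014).

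The closest work concerns small gradients. Building on the recursive regularization of Allen-Zhu (2018), Foster et al. (2019) showed that for smooth convex problems the noise term of the oracle complexity lies between $\sigma^2\varepsilon^{-2}\log(LR/\varepsilon)$ and $\sigma^2\varepsilon^{-2}\log^3(LR/\varepsilon)$. To our knowledge, this gap has remained open. Davis and Drusvyatskiy (2018) extended recursive regularization to nonsmooth problems. When entire sample functions are observed, Areces, Duchi, and Sommers (2026) obtain a residual of order $\sqrt{d/K}$ at the output itself.

Our results are organized as follows:

**(i) Misspecified value iteration:** Section 2 shows that under (A1)–(A3), the scheme of Jiang and Shanbhag attains $\omega(\mathcal O(G\log K/\sqrt K))$ up to a polynomially small remainder. Only its steplengths are changed, and no regularization or averaging is used.

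**(ii) Lower bounds:** Section 3 shows that the factor $\log K$ is necessary in the worst case. This holds even for schemes that have unlimited computation and use the MDP to choose their queries.

**(iii) Smooth learning problems:** Section 4 closes the gap above for gradient oracles of bounded variance. The correct power of the logarithm is two.

## 2 MISSPECIFIED VALUE ITERATION

We divide the iterations into $J$ stages of equal length and halve the steplength after each stage. This is the step decay schedule, which Ge, Kakade, Kidambi, and Netrapalli (2019) analyzed for least squares.

> **Algorithm I: Misspecified value iteration with step decay.**
> Let $v^0=0$, $\theta_0\in\Theta$, $\eta_0>0$, $K=nJ$ and $k=0$.
>
> **Step 1:** Set $j=\lfloor k/n\rfloor$ and $\eta_j=2^{-j}\eta_0$. Obtain $g_k$ from the oracle at $\theta_k$ and set
> $$v^{k+1}:=\mathscr M_{\theta_k}v^k,\tag{Computation}$$
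> $$\theta_{k+1}:=\Pi_\Theta(\theta_k-\eta_jg_k).\tag{Learning}$$
> **Step 2:** Set $k:=k+1$. Stop if $k=K$, and otherwise return to Step 1.

The analysis compares each stage with an exact proximal sequence, which is never computed. Given $u_0\in\Theta$ and $\eta>0$, let

$$u_i\triangleq\operatorname*{argmin}_{u\in\Theta}\Big\{f(u)+\frac{|u-u_{i-1}|^2}{2\eta}\Big\},\qquad q_i\triangleq\frac{u_{i-1}-u_i}{\eta}.$$

Then $u_i$ minimizes $f-\langle q_i,\cdot\rangle$ on $\Theta$. Expanding squares, this says that

$$|u_i-y|^2\le|u_{i-1}-y|^2-\eta^2|q_i|^2+2\eta\big(f(y)-f(u_i)\big)\qquad\text{for all }y\in\Theta.\tag{2}$$

Our first lemma is a discrete form of the regularizing estimate for gradient flows (Brézis 1973; Ambrosio, Gigli, and Savaré 2008). It will allow the errors of successive stages to be added in squares.

**Lemma 1 (Residuals add in squares)** For every $y\in\Theta$,
$$\operatorname{res}(u_n)^2\le\operatorname{res}(y)^2+\frac{|u_0-y|^2}{(n\eta)^2}.$$

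*Proof.* Monotonicity of subgradients gives $\langle q_{i+1}-q_i,q_{i+1}\rangle\le0$, so $|q_i|$ is nonincreasing. Applying (2) at $u_{i-1}$ gives $f(u_{i-1})-f(u_i)\ge\eta|q_i|^2$. Hence $f(u_i)\ge f(u_n)+(n-i)\eta|q_n|^2$. Summing (2) over $i=1,\dots,n$, we obtain

$$|u_n-y|^2+n^2\eta^2|q_n|^2\le|u_0-y|^2+2n\eta\big(f(y)-f(u_n)\big).$$

The last term is at most $2n\eta\operatorname{res}(y)|u_n-y|\le n^2\eta^2\operatorname{res}(y)^2+|u_n-y|^2$. The claim follows since $\operatorname{res}(u_n)\le|q_n|$. ∎

The next lemma shows that stochastic subgradient steps follow the proximal sequence.

**Lemma 2 (Tracking)** Let $x_0=u_0$ and $x_i=\Pi_\Theta(x_{i-1}-\eta g_{i-1})$, where $g_{i-1}$ is the answer of the oracle at $x_{i-1}$. Then $\mathbb E|x_n-u_n|^2\le n\eta^2G^2$.

*Proof.* The sequence $u_i$ is determined by $u_0$. Conditionally on the past, nonexpansiveness of the projection and the subgradient inequality give

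$$\mathbb E|x_i-u_i|^2\le|x_{i-1}-u_i|^2-2\eta\big(f(x_{i-1})-f(u_i)\big)+\eta^2G^2.$$

By (2) with $y=x_{i-1}$, the right side is at most $|x_{i-1}-u_{i-1}|^2+\eta^2G^2$. Summing over $i$ proves the claim. ∎

Together, the two lemmas control the last iterate of the learning scheme.

**Proposition 1 (Error bound for the learning iterates)** Suppose (A1) holds. There is a random point $\bar\theta\in\Theta$ such that

$$\mathbb E[\operatorname{res}(\bar\theta)^2]\le\frac{D^2}{(n\eta_0)^2}+\frac{4(J-1)G^2}{n},\qquad\mathbb E|\theta_K-\bar\theta|^2\le4^{1-J}n\eta_0^2G^2.$$

For $\eta_0=D/(G\sqrt n)$, these bounds are at most $4G^2J^2/K$ and $4^{1-J}D^2$, respectively.

*Proof.* Let $p_0=\theta^*$, and let $p_{j+1}$ be the result of $n$ proximal steps of length $\eta_j$ started at $\theta_{jn}$. Lemma 1 gives

$$\operatorname{res}(p_{j+1})^2\le\operatorname{res}(p_j)^2+\frac{|\theta_{jn}-p_j|^2}{(n\eta_j)^2}.$$

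For $j=0$, the right side is at most $D^2/(n\eta_0)^2$. For $1\le j\le J$, Lemma 2 gives $\mathbb E|\theta_{jn}-p_j|^2\le n\eta_{j-1}^2G^2$. Since $\eta_{j-1}=2\eta_j$, each stage after the first adds at most $4G^2/n$ to the expected squared residual. Take $\bar\theta=p_J$. ∎

We can now state the main upper bound.

**Proposition 2 (Misspecified value iteration under mere convexity)** Suppose (A1)–(A3) hold and $\eta_0=D/(G\sqrt n)$. Then:

(i) For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|v^K-v^*\|\le\omega\Big(\frac{3GJ}{\sqrt{\delta K}}\Big)+\frac{8L_MD\,2^{-J}}{(1-\gamma)^2\delta}+2V\gamma^{K/J}.$$

(ii) If Algorithm I is run successively with $(n,J)=(2^t,t)$ for $t=1,2,\dots$, its outputs converge to $v^*$ almost surely.

*Proof.* **(i)** Let $\bar\theta$ be as in Proposition 1. By contraction and (1),
$$\|v^{k+1}-v_{\bar\theta}\|\le\gamma\|v^k-v_{\bar\theta}\|+L_M|\theta_k-\bar\theta|.$$
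All iterates satisfy $\|v^k\|\le V$. Unrolling the recursion over the last stage therefore gives

$$\|v^K-v^*\|\le\omega(\operatorname{res}(\bar\theta))+X+2V\gamma^n,\qquad X\triangleq L_M\sum_{i=0}^{n-1}\gamma^i|\theta_{K-1-i}-\bar\theta|.\tag{3}$$

In that stage, each step has expected length at most $\eta_{J-1}G\le2^{1-J}D$. Thus $\mathbb E|\theta_{K-1-i}-\bar\theta|\le(i+2)2^{1-J}D$, and $\mathbb EX\le4L_MD\,2^{-J}/(1-\gamma)^2$. Apply Markov's inequality at level $\delta/2$ to each of $X$ and $\operatorname{res}(\bar\theta)^2$.

**(ii)** The expectations of $X$ and $\operatorname{res}(\bar\theta)^2$ are summable over $t$, so both quantities tend to zero almost surely. Every $\theta$ satisfies $f(\theta)\le f(\theta^*)+D\operatorname{res}(\theta)$. Compactness, (1) and (A3) then imply that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. The claim follows from (3). ∎

Taking $J$ of order $\log K$ with $2^{-J}\le K^{-p}$ gives the bound in the abstract. No curvature constant is needed. If $\eta_0$ is too large by some factor, only the second term in (i) grows by that factor.

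As an example, suppose $f(\theta)-f(\theta^*)\ge\mu\operatorname{dist}(\theta,\operatorname{argmin}f)^q$ for some unknown $\mu>0$ and $q\ge2$. Then
$$\omega(\varepsilon)\le \frac{L_M}{1-\gamma}\Big(\frac\varepsilon\mu\Big)^{1/(q-1)},$$
and the choice $p=1$ gives error $\mathcal O((\log K/\sqrt K)^{1/(q-1)})$ in probability for every such $q$.

## 3 LOWER BOUNDS FOR MISSPECIFIED MDPS

In this section, a *scheme* is any randomized procedure that knows $\Theta$ and the map $\theta\mapsto\mathscr M_\theta$, and learns about $f$ only through oracle calls. We first adapt the two-point argument of Zhu et al. (2016) to show that $\omega$ is a valid benchmark for each individual problem.

**Proposition 3 (Lower bound at every problem)** Consider any problem satisfying (A1)–(A3), and let $\varepsilon=G/(4\sqrt K)$. There is a second problem, with the same $\Theta$ and $\mathscr M_\theta$ and with $2G$ in place of $G$, such that every scheme making $K$ calls has error at least $\omega(\varepsilon)/2$ with probability at least $3/8$ on one of the two.

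*Proof.* Let $\theta'$ attain $\omega(\varepsilon)$, so that it minimizes $f-\langle q,\cdot\rangle$ for some $|q|\le\varepsilon$. Put $\varphi(\theta)=\varepsilon|\theta-\theta'|-\langle q,\theta\rangle$. Then $\theta'$ is the unique minimizer of $f+\varphi$.

As an oracle for $f+\varphi$, take the original answer and, with probability $1/(4K)$, add $4K$ times a subgradient of $\varphi$. The added term has second moment at most $16K\varepsilon^2=G^2$. With probability at least $3/4$, nothing is added in $K$ calls and the scheme returns the same estimate on both problems. Their value functions are $\omega(\varepsilon)$ apart. ∎

The rest of the section shows that no single scheme can close the gap between Propositions 2 and 3.

**A hard family:** The objective has $J$ levels at geometrically decreasing scales. Each level contributes a gradient of size about $\varepsilon/\sqrt J$ in a hidden direction, which we call a key. If all the noise is spent on one level, finding its key takes about $J\sigma^2/\varepsilon^2$ calls. We want to charge this amount $J$ times.

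Hidden directions with dead zones come from Carmon, Duchi, Hinder, and Sidford (2020), and random masking of gradients comes from Arjevani et al. (2023). Their nonconvex functions force the levels to be solved in order. Here a scheme can skip levels in order to draw the noise elsewhere. We counter this by making the keys depend on progress at earlier levels, and by allocating noise according to a potential function.

Fix three $C^\infty$ functions $\alpha,\chi,\zeta:\mathbb R\to[0,1]$ with these properties:

- $\alpha$ has compact support in $(-1,1)$, and $\sum_{i\in\mathbb Z}\alpha(t-i)^2=1$ for all $t$.
- $\chi=0$ on $(-\infty,1/20]$ and $\chi=1$ on $[1/10,\infty)$.
- $\zeta=1$ on $(-\infty,1]$ and $\zeta=0$ on $[4,\infty)$.

Let $z(y)=\zeta(|y|^2)y$. Let $h(y)=|y|^2/2$ for $|y|\le3$ and $h(y)=3|y|-9/2$ otherwise. Absolute constants $\kappa,\Lambda\ge4$ will be fixed in Lemma 3.

Given an integer $J\ge9$ and $\varepsilon,\sigma,r>0$, set

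$$a_j=\frac{1000\varepsilon}{\sqrt J}\ \ (j<J),\qquad a_J=1000\varepsilon,\qquad E_j=\frac{a_0r}{(2\Lambda)^{2j}},\qquad r_j=\frac{E_j}{a_j}.$$

In particular, $r_J=r(2\Lambda)^{-2J}/\sqrt J$ and $\sum_jr_j^2\le4r^2$. Write $\theta=(x_0,\dots,x_J)\in(\mathbb R^m)^J\times\mathbb R$ and $y_j=x_j/r_j$.

For a *cell* $\nu=(\nu_1,\nu_2)\in\mathbb Z^2$, define
$$A_\nu(S,Z)=\alpha(S-\nu_1)\,\alpha(e^{-\nu_1}Z-\nu_2).$$
Call $\nu$ *active* at $(S,Z)$ if $|S-\nu_1|<1$ and $|e^{-\nu_1}Z-\nu_2|<1$. At any point, at most four cells are active, all other $A_\nu$ vanish nearby, and $\sum_\nu A_\nu^2=1$. Let $\mathscr C$ be the set of cells that are active somewhere in $[-J/2,J/2]\times[0,(J+1)e^{J/2}]$. Then $\log|\mathscr C|=\mathcal O(J)$.

An instance consists of a sign $b\in\{\pm1\}$ and keys $u_{j,\nu}\in\{\pm m^{-1/2}\}^m$, for $0\le j<J$ and $\nu\in\mathscr C$. Put $t_{j,\nu}=\langle u_{j,\nu},z(y_j)\rangle$ and define recursively

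$$S_j=\sum_{l<j}\big(T_l-\tfrac12\big),\qquad w_j=e^{S_j},\qquad Z_j=\sum_{l\le j}w_l\qquad(0\le j\le J),$$

$$T_j=\sum_\nu A_\nu(S_j,Z_j)^2\chi(\kappa t_{j,\nu}),\qquad\tau_j=\sum_\nu A_\nu(S_j,Z_j)\,t_{j,\nu}\qquad(0\le j<J).$$

Thus $T_j\in[0,1]$ records whether level $j$ is aligned with its active keys. Finally, let $\tau_J=b\,\chi(S_J-J/4)\,z(y_J)$ and

$$f(\theta)=\sum_{j=0}^JE_j\big(\kappa h(y_j)-\tau_j\big).\tag{4}$$

We call the keys *separated* if any two keys of the same level have inner product at most $1/300$ in absolute value.

We begin with derivative bounds. Primes denote derivatives along a line on which each $y_j$ has velocity $k_j$. Put
$$n_j=\sum_{l\le j}\Lambda^{j-l}|k_l|\mathbf 1\{|y_l|<2\}.$$

**Lemma 3 (Derivative bounds)** There are absolute constants $c_1\ge1$, $\kappa=4c_1$ and $\Lambda\ge60c_1$ such that $|\tau_j'|\le c_1n_j$ and $|\tau_j''|\le c_1n_j^2$ for $0\le j\le J$.

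*Proof.* Note that $n_l\le\Lambda^{l-j}n_j$ and $w_l\le e^{(j-l)/2}w_j$ for $l\le j$. Suppose that

$$|S_l'|\le n_l\quad\text{and}\quad|S_l''|\le n_l^2\qquad\text{for all }l\le j,\tag{5}$$

which is true for $j=0$. For any $\Lambda\ge4$, summing geometric series gives

$$|Z_j'|\le\sum_{l\le j}w_ln_l\le2w_jn_j,\qquad|Z_j''|\le2\sum_{l\le j}w_ln_l^2\le4w_jn_j^2.$$

An active cell satisfies $e^{-\nu_1}w_j<e$. Hence the first and second derivatives of $A_\nu(S_j,Z_j)$ are $\mathcal O(n_j)$ and $\mathcal O(n_j^2)$. The same holds for $z(y_j)$ and $t_{j,\nu}$, and for $\chi(S_J-J/4)$ when $j=J$. These functions are all bounded by $2$, and the implied constants depend only on $\alpha,\chi,\zeta$.

Since at most four cells contribute, the product rule gives the stated bounds for $\tau_j$, with $c_1\ge1$ depending only on $\alpha,\chi,\zeta$. Set $\kappa=4c_1$. For $j<J$, the same argument gives $|T_j'|\le c_2n_j$ and $|T_j''|\le c_2n_j^2$, where $c_2$ depends also on $\kappa$.

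Neither constant depends on $\Lambda$ or $j$, so we may set $\Lambda=\max\{2c_2,60c_1\}$. Then
$$|S_{j+1}'|\le c_2\sum_{l\le j}n_l\le \frac{c_2n_{j+1}}{\Lambda-1}\le n_{j+1},$$
and likewise $|S_{j+1}''|\le n_{j+1}^2$. This proves (5) for $j+1$. ∎

The next lemma shows that $f$ is convex and that any point with a small gradient reveals $b$.

**Lemma 4 (Properties of the objective)** The function (4) satisfies the following:

(i) It is convex, $\nabla f$ is Lipschitz with constant $2000\kappa\varepsilon/r_J$, and $|\nabla f|\le6000\kappa\varepsilon$.

(ii) It has a minimizer of norm at most $2r$.

(iii) If the keys are separated and $|\nabla f(\theta)|\le\varepsilon$, then $b\,x_J\ge r_J/(2\kappa)$.

*Proof.* **(i)** We have $\sqrt{E_j}\,n_j=\sum_{l\le j}2^{l-j}\sqrt{E_l}\,|k_l|\mathbf 1\{|y_l|<2\}$. Lemma 3 and Young's convolution inequality give

$$\Big|\sum_jE_j\tau_j''\Big|\le c_1\sum_jE_jn_j^2\le\kappa\sum_jE_j|k_j|^2\mathbf 1\{|y_j|<2\}.$$

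Except at finitely many points of the line, $h(y_j)''$ lies between $|k_j|^2\mathbf 1\{|y_j|<2\}$ and $|k_j|^2$. Hence $0\le f''\le2\kappa\sum_jE_j|k_j|^2$. Since $f$ is continuously differentiable, it is convex, and its gradient is Lipschitz with constant $2\kappa\max_jE_j/r_j^2=2\kappa a_J/r_J$.

The blocks of the gradient are

$$\nabla_{x_j}f=a_j\big(\kappa\nabla h(y_j)-\nabla_{y_j}\tau_j-\varrho_j\big),\qquad\varrho_j\triangleq\sum_{l>j}\frac{E_l}{E_j}\nabla_{y_j}\tau_l.\tag{6}$$

By Lemma 3, $|\nabla_{y_j}\tau_l|\le c_1\Lambda^{l-j}$, so $|\varrho_j|\le c_1/(4\Lambda-1)\le1/200$. Thus $|\nabla_{x_j}f|\le4\kappa a_j$. The bound on $|\nabla f|$ follows from $\sum_ja_j^2=2\cdot10^6\varepsilon^2$.

**(ii)** Call level $j$ *good* at $\theta$ if $|\nabla_{x_j}f|\le a_j/200$. At a good level, (6) gives $\kappa|\nabla h(y_j)|\le c_1+1/100<\kappa$, so $|y_j|<1$. The $\tau_j$ are bounded, so $f$ is coercive and has a minimizer. All levels are good there, and therefore $|\theta|^2\le\sum_jr_j^2\le4r^2$.

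**(iii)** At a good level, $z$ and $\nabla h$ both equal the identity near $y_j$. For a good level $j<J$, (6) therefore gives
$$\Big|\kappa y_j-\sum_\nu A_\nu u_{j,\nu}\Big|\le\frac1{100}.$$
By separation, $\kappa t_{j,\nu}\ge A_\nu-1/50$ for each active $\nu$. Hence $\chi(\kappa t_{j,\nu})=1$ whenever $A_\nu\ge0.12$, and $T_j\ge1-4(0.12)^2\ge0.94$.

If $|\nabla f|\le\varepsilon$, then level $J$ is good and at most $J/25$ other levels are not. It follows that $S_J\ge(0.94)(0.96)J-J/2\ge J/4+1/10$, so $\chi(S_J-J/4)=1$. Now (6) at level $J$ gives $|\kappa y_J-b|\le1/100$. ∎

We next define the oracle. At a query $\theta$, and for $j<J$, put

$$\Delta_j=\frac{\big(39w_j-(Z_J-Z_j)\big)_+}{Z_J},\qquad\pi_j=\min\Big\{1,\frac{\beta}{\sqrt{\Delta_j}}\Big\},\qquad\beta=\frac{125\kappa^2a_0^2}{\sigma^2},$$

with $\pi_j=1$ if $\Delta_j=0$. The oracle draws independent Bernoulli variables $B_j$ with means $\pi_j$ and returns

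$$g=\kappa\sum_{j\le J}E_j\nabla_\theta h(y_j)-\sum_{j<J}\frac{B_j}{\pi_j}E_j\nabla_\theta\tau_j-E_J\nabla_\theta\tau_J.\tag{7}$$

**Lemma 5 (Variance of the oracle)** For any positive numbers $w_0,\dots,w_J$, we have $\sum_{j<J}\sqrt{\Delta_j}\le500$. The oracle (7) is unbiased and satisfies $\mathbb E|g-\nabla f(\theta)|^2\le\sigma^2$.

*Proof.* Let $W_j=\sum_{l=j}^Jw_l$, so that $W_0=Z_J$. If $\Delta_j>0$, then $W_{j+1}<39(W_j-W_{j+1})$, which means $W_{j+1}<\frac{39}{40}W_j$. Also $\Delta_j\le39W_j/W_0$. The successive nonzero $\Delta_j$ are therefore bounded by $39(39/40)^i$, $i=0,1,\dots$. The square roots of these bounds sum to less than $500$.

Unbiasedness follows from $\mathbb EB_j=\pi_j$. For $j<J$, Lemma 3 gives
$$E_j|\nabla_\theta\tau_j|\le c_1E_j\sum_{l\le j}\frac{\Lambda^{j-l}}{r_l}\le2c_1a_0=\frac{\kappa a_0}2.$$
Since $1/\pi_j-1\le\sqrt{\Delta_j}/\beta$, the variance is at most $500\kappa^2a_0^2/(4\beta)=\sigma^2$. ∎

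The following lemma is the main step.

**Lemma 6 (The sign stays hidden)** There is an absolute constant $c_3>0$ with the following property. For every integer $0\le N\le c_3J^2\sigma^2/\varepsilon^2$, there are $m=\mathcal O(J+\log(N+1))$ and a distribution over instances with separated keys under which no scheme making $N$ calls guesses $b$ with probability above $3/5$.

*Proof.* Draw $b$ and the keys independently and uniformly. We condition on separation at the end.

*A surrogate oracle.* The surrogate keeps a set of revealed keys, initially empty. At each query it does the following:

1. It evaluates the recursion after deleting from every $T_j$ the terms whose keys were not revealed before this call.
2. It computes $\Delta_j$ and $\pi_j$ from the resulting values and draws the $B_j$.
3. For each $j$ with $B_j=1$, it reveals the level-$j$ keys of all cells active at $(S_j,Z_j)$.
4. It returns (7), computed from the modified recursion and without the last term.

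Its answers depend only on revealed keys. Given the history, the unrevealed keys and $b$ thus remain independent and uniform. In particular, a scheme run against the surrogate guesses $b$ with probability $1/2$.

Call a query *lucky* if some unrevealed key has $\kappa t_{j,\nu}>1/20$. At any other query, the deleted terms vanish together with their gradients. By induction on $j$, the modified and true recursions then have the same values and gradients. If also $S_J\le J/4$, then $\nabla_\theta\tau_J=0$. So the two oracles can be coupled to agree until a query is lucky or has $S_J>J/4$. We bound the probabilities of these two events in the surrogate experiment.

*Lucky queries.* Since $|z|\le2$, Hoeffding's inequality bounds the probability of some lucky query by $NJ|\mathscr C|\exp(-m/(3200\kappa^2))$. It also bounds the probability that separation fails by $2J|\mathscr C|^2\exp(-m/180000)$. Both are at most $1/50$ for a suitable $m=\mathcal O(J+\log(N+1))$.

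*A potential function.* Give each cell the value $\Phi(\nu)=e^{\nu_1}(\nu_2+13)$. Let $M$ be the maximum of $3$ and the values of all cells that have a revealed key. We claim that every query satisfies

$$Z_J\le M,\tag{8}$$

where $M$ is evaluated before the call.

If all $T_j$ vanish, then $Z_J\le1/(1-e^{-1/2})<3$. Otherwise, let $j$ be the last index with $T_j>0$. Some cell $\nu$ active at $(S_j,Z_j)$ then has a revealed key. Activity gives $Z_j<e^{\nu_1}(\nu_2+1)$ and $w_j<e^{\nu_1+1}$. Since $T_l=0$ for $l>j$,

$$Z_J-Z_j\le\frac{e^{1/2}}{1-e^{-1/2}}\,w_j<12e^{\nu_1}.$$

Hence $Z_J<\Phi(\nu)\le M$, which proves (8).

On the other hand, for every $j<J$, each cell active at $(S_j,Z_j)$ satisfies

$$\Phi(\nu)<Z_j+14e^{\nu_1}\le Z_j+39w_j\le Z_J(1+\Delta_j)\le M(1+\Delta_j).$$

One call therefore increases $\log M$ by at most $\sum_jB_j\Delta_j$. By Lemma 5, the conditional expectation of this increase is at most

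$$\sum_j\pi_j\Delta_j\le\beta\sum_j\sqrt{\Delta_j}\le500\beta=\mathcal O\Big(\frac{\varepsilon^2}{J\sigma^2}\Big).$$

For small enough $c_3$, the final value of $M$ satisfies $\mathbb E\log(M/3)\le J/400$. By (8), a query with $S_J>J/4$ forces $\log(M/3)>J/4-\log3\ge J/8$. By Markov's inequality, this has probability at most $1/50$.

*Conclusion.* Against the true oracle, a scheme guesses $b$ with probability at most $1/2+2/50$. After conditioning on separation, this probability is at most $0.54/0.98<3/5$. ∎

It remains to attach an MDP to the hidden sign.

**Proposition 4 (Necessity of the logarithmic factor)** There are absolute constants $c,\rho_0>0$ with the following property. Let $G,D>0$, $\gamma\in[0,1)$, $0<\rho\le\rho_0$ and $K\ge\log^2(1/\rho)$. There is a distribution over problems satisfying (A1)–(A3), with a common $\Theta$ of dimension $\mathcal O(\log(1/\rho)\log(K/\rho))$ and a common map $\theta\mapsto\mathscr M_\theta$ with $L_M=1$, such that:

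(i) Every one of these problems has $\omega\big(cG\log(1/\rho)/\sqrt K\big)=0$.

(ii) Every scheme making $K$ calls has value error at least $\rho D/(1-\gamma)$ with probability at least $2/5$. Every such scheme also fails to identify the optimal policy with probability at least $2/5$.

*Proof.* Take $r=D/12$, $\sigma=G/2$ and $N=K$. For small $\rho_0$, we can choose $J\asymp\log(1/\rho)$ with $9\le J\le\log(1/\rho)$ and $\bar r\triangleq r_J/(2\kappa)\ge2\rho D$.

Let $\varepsilon=c_4GJ/\sqrt K$. For a small absolute constant $c_4$, Lemma 6 applies. Since $J\le\sqrt K$, we may also ensure that $6000\kappa\varepsilon\le G/2$. Lemmas 4 and 5 then give $\mathbb E|g|^2\le G^2$.

Let $\Theta=\{\theta:|y_j|\le3\text{ for all }j\}$, which has diameter at most $D$. If $|y_j|=3$, then $\nabla_{x_j}f=a_j\kappa y_j$, and the corresponding block of any normal vector is a nonnegative multiple of $y_j$. Hence $\operatorname{res}(\theta)=|\nabla f(\theta)|$ on $\Theta$.

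Consider an MDP with one state and two actions, whose costs are $0$ and the projection of $x_J$ onto $[-\bar r,\bar r]$. By Lemma 4(iii), the second cost equals $b\bar r$ whenever $\operatorname{res}(\theta)\le\varepsilon$. This proves (A3) and (i).

The optimal value is $0$ if $b=1$ and $-\bar r/(1-\gamma)$ if $b=-1$. An estimate with error below $\bar r/(2(1-\gamma))$ determines $b$, and so does the optimal action. Lemma 6 now gives (ii). ∎

Fix $p>0$ and take $\rho=K^{-p/2}$. Proposition 4 shows that no scheme can guarantee error $\omega(o(G\log K/\sqrt K))+\mathcal O(K^{-p})$ with probability above $3/5$, uniformly over problems satisfying (A1)–(A3). In this sense, Algorithm I is optimal among all schemes.

## 4 SMOOTH LEARNING PROBLEMS

We now let $\Theta=\mathbb R^d$. Suppose $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer of norm at most $R$. The oracle returns an unbiased gradient estimate with variance at most $\sigma^2$, where $\sigma>0$. Let $N(\varepsilon)$ be the least number of calls that suffices to guarantee $\mathbb E|\nabla f(\hat\theta)|\le\varepsilon$ on all such problems, in all dimensions.

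We use the accelerated method AC-SA of Ghadimi and Lan (2012). Let $F$ be $\lambda$-strongly convex with an $L'$-Lipschitz gradient and minimizer $x^*$. Starting from $x_0$ and making $N$ calls of variance at most $\sigma^2$, AC-SA returns $x_N$ with

$$\mathbb E[F(x_N)-F(x^*)]\le c_0\Big(\frac{L'|x_0-x^*|^2}{N^2}+\frac{\sigma^2}{\lambda N}\Big),\tag{9}$$

where $c_0$ is an absolute constant. Unlike recursive regularization, the scheme below discards each regularizer after one stage.

> **Algorithm II: Proximal learning with doubling weights.**
> Let $\theta_0=0$, $J=1+\lceil\log_2(LR/\varepsilon)\rceil$, $n=J\sigma^2/\varepsilon^2$ and $j=0$.
>
> **Step 1:** Set $\lambda_j=2^j\varepsilon/R$ and $F_j=f+\frac{\lambda_j}{2}|\cdot-\theta_j|^2$. Starting at $\theta_j$, run AC-SA on $F_j$ successively for $i=0,\dots,j$. Run $i$ starts at the previous output and uses $\lceil\sqrt{48c_0L/\lambda_j}+2^{i-j}n\rceil$ calls. Let $\theta_{j+1}$ be the last output.
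>
> **Step 2:** Set $j:=j+1$. Stop if $j=J$, and otherwise return to Step 1.

**Proposition 5 (Complexity of making the gradient small)** There are absolute constants $c,C>0$ such that, whenever $LR/\varepsilon\ge C$,

$$c\,\frac{\sigma^2}{\varepsilon^2}\log^2\frac{LR}{\varepsilon}\ \le\ N(\varepsilon)\ \le\ C\Big(\sqrt{\frac{LR}{\varepsilon}}+\frac{\sigma^2}{\varepsilon^2}\log^2\frac{LR}{\varepsilon}\Big).$$

*Proof.* *Upper bound.* Let $p_{j+1}$ minimize $F_j$, and put $Q_j=\mathbb E|\nabla f(p_j)|^2$. Since $\lambda_j\le2L$, we may take $L'=3L$ in (9). By strong convexity, run $i$ multiplies the expected squared distance to $p_{j+1}$ by at most $1/8$ and adds at most $2^{j-i+1}c_0\sigma^2/(\lambda_j^2n)$. Since $\nabla f(p_{j+1})=\lambda_j(\theta_j-p_{j+1})$, we obtain

$$\lambda_j^2\,\mathbb E|\theta_{j+1}-p_{j+1}|^2\le8^{-(j+1)}Q_{j+1}+3c_0\sigma^2/n.\tag{10}$$

The proof of Lemma 1 does not use compactness. Applied with a single proximal step of length $1/\lambda_j$, it gives $Q_1\le\lambda_0^2R^2=\varepsilon^2$ and, for $j\ge1$,

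$$Q_{j+1}\le Q_j+4\lambda_{j-1}^2\mathbb E|\theta_j-p_j|^2\le(1+4\cdot8^{-j})Q_j+12c_0\sigma^2/n.$$

As $\prod_{j\ge1}(1+4\cdot8^{-j})<2$, it follows that $Q_J\le2(1+12c_0)\varepsilon^2$. Since $\lambda_{J-1}\ge L$, (10) yields
$$\mathbb E|\nabla f(\theta_J)|\le\sqrt{Q_J}+\lambda_{J-1}\mathbb E|\theta_J-p_J|=\mathcal O(\varepsilon).$$
The number of calls is at most

$$\sum_{j<J}\Big((j+1)\big(1+\sqrt{48c_0L/\lambda_j}\big)+2n\Big)=\mathcal O\Big(\sqrt{LR/\varepsilon}+J^2\sigma^2/\varepsilon^2\Big).$$

Rescaling $\varepsilon$ by a constant gives the upper bound.

*Lower bound.* Use the family of Section 3 with $r=R/2$ and with $3\varepsilon$ in place of $\varepsilon$. Choose the largest $J$ for which $6000\kappa\varepsilon/r_J\le L$. Then $J\asymp\log(LR/\varepsilon)$, and $J\ge9$ if $C$ is large. By Lemmas 4 and 5, the instances are admissible.

If $\mathbb E|\nabla f(\hat\theta)|\le\varepsilon$ on all of them, then $|\nabla f(\hat\theta)|\le3\varepsilon$ with probability at least $2/3$. On that event, the last coordinate of $\hat\theta$ has sign $b$. By Lemma 6, this requires more than $c_3J^2\sigma^2/(9\varepsilon^2)$ calls. ∎

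Foster et al. (2019) show that $\Omega(\sqrt{LR/\varepsilon})$ calls are also necessary. Thus the upper bound in Proposition 5 determines $N(\varepsilon)$ up to absolute constants.

## 5 FINAL COMMENTS AND CONCLUDING REMARKS

Under (A1)–(A3), misspecified value iteration admits a rate statement without strong convexity. With step decay, its value estimate is close to that of a learning problem perturbed by a slope of order $\log K/\sqrt K$, and no scheme can guarantee a smaller order on all problems. The same two arguments settle the complexity of making the gradient small with a bounded-variance gradient oracle.

Three limits of these results should be noted. First, Proposition 4 is a worst-case statement in growing dimension. Particular classes, such as strongly convex problems with a known constant, can be learned without the logarithm. Second, the hard oracle has bounded variance, but its noise depends on the query and has rare large values. We do not determine the correct power of the logarithm for Gaussian noise with fixed covariance, or for schemes that also observe function values or entire sample functions. Third, the learning problem does not depend on the actions taken, so data generated by the controlled process require a separate analysis.
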